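# Anything Goes Below Capacity: Linear Properties of Optimal Next-Token Predictors Across Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Next-token predictors that fit the data exactly are linearly related whatever their widths, and therefore share many linear properties (Marconato et al., 2025). We ask how much of this survives when the widths are too small for an exact fit. Among optimal models of one width, it survives for almost every data distribution. Across widths, it can fail as soon as one dimension is missing. Apart from twelve fixed coordinates, we can prescribe the representations at any number of consecutive widths independently, and a single data distribution forces them on all optimal and nearly optimal models. Finally, we determine the cost of making models of different widths linearly related by design. To match the optimal losses, a nested family needs, on average, up to $e=2.718\ldots$ times the width, and this constant is sharp.

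## 1 Introduction

Language models often encode relations linearly. Differences between related tokens are parallel (Mikolov et al., 2013; Park et al., 2024), and appending a query to a context can act on its representation as an affine map (Hernandez et al., 2024). Marconato et al. (2025) propose identifiability as a reason why different models agree on such properties. They prove that models with the same next-token distribution are *extended-linearly equivalent*, even if their widths differ. Under suitable conditions, a linear property then holds in all of these models or in none.

To apply this to trained models, one assumes that each model is wide enough to express the data distribution exactly. Marconato et al. (2025, Section 3.4) point out that this may fail in practice. **Do optimal models remain linearly related when they are too narrow to fit the data?** For squared error on the logits they do: truncating one singular value decomposition gives an optimal model at every width (Eckart and Young, 1936). Our **main result** is that for the log-likelihood almost no relation between widths is guaranteed.

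The **first contribution** (Section 3) is an observation that locates the difficulty. At a fixed width, the capacity assumption is unnecessary for almost every data distribution.

The **second contribution** (Section 4) is a construction that prescribes the optimal representations at many consecutive widths at once. For example, two token differences can be exactly parallel in the data, nearly opposite in every optimal model that lacks one dimension, and nearly parallel again when two are lacking. Earlier work shows that *some* models close in KL divergence have dissimilar representations (Nielsen et al., 2025). Here, *every* good model is forced to be dissimilar.

The **third contribution** (Section 5) is a sharp lower bound on the repair. Spare dimensions allow a wide model to carry the representations of narrower ones. We prove that the worst possible average cost in width is exactly a factor of $e$.

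## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\frown$ for concatenation. For a subspace $V\subseteq\mathbb R^X$, we denote its orthogonal projector by $\mathbf P_V$ and its restriction to $T\subseteq X$ by $V|_T$. The distance between subspaces is $\|\mathbf P_V-\mathbf P_U\|_{\rm op}$.

**Next-token predictors.** Let $\mathcal A$ be a finite vocabulary and $\mathcal S$ a finite set of contexts. A model of *width* $d$ consists of arbitrary embeddings $\mathbf f:\mathcal S\to\mathbb R^d$ and unembeddings $\mathbf g:\mathcal A\to\mathbb R^d$, and predicts
$$p_{\mathbf f,\mathbf g}(y\mid s)\propto\exp(\mathbf f(s)^\top\mathbf g(y)).$$
It is *diverse* if the embeddings span $\mathbb R^d$ and so do the differences of unembeddings. Two models make the same predictions if and only if they are extended-linearly equivalent, written $\sim_{EL}$ (Marconato et al., 2025, Theorem 5). We apply this theorem with the embeddings set to zero outside $\mathcal S$.

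**Data and loss.** A *data distribution* is a strictly positive probability distribution $P$ on $\mathcal S\times\mathcal A$. Maximizing the conditional log-likelihood amounts to minimizing the excess loss
$$\mathcal E(\mathbf f,\mathbf g)=\sum_s P(s)\,\mathrm{KL}\big(P(\cdot\mid s)\,\|\,p_{\mathbf f,\mathbf g}(\cdot\mid s)\big).$$
Let $\mathcal E^*(d)$ be its minimum at width $d$. For $K\ge1$, a model of width $d$ is *$K$-optimal* if $\mathcal E\le K\mathcal E^*(d)$.

We allow any distribution of contexts. If all contexts have the same length, this loss also arises from training on whole sequences. Draw a uniform string of that length and, if it is a context $s$, append a token from $P(\cdot\mid s)$ with probability $P(s)$. Shorter prefixes are then predicted perfectly by $\mathbf f=0$.

**Feature spaces.** Our results hold on two sides. On the *embedding side*, we put $X=\mathcal S$, and the *feature space* of a model is the subspace of $\mathbb R^X$ spanned by the coordinates of $\mathbf f$. On the *unembedding side*, we put $X=\mathcal A$, and the feature space is spanned by the coordinates of $\mathbf g$ and the constant function. At a given width, these spaces determine $\mathbf f$ up to an invertible linear map and $\mathbf g$ up to an invertible affine map.

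## 3 Identifiability at a fixed width

A standard convexity argument removes the capacity assumption when only one width is involved. See Cox (2020) for general results of this kind.

**Proposition 1.** *The minimum $\mathcal E^*(d)$ is attained. For Lebesgue-almost every $P$ and every $d$, all optimal models of width $d$ are $\sim_{EL}$-equivalent.*

*Proof.* A bound on the loss bounds all log-odds, and the matrices of log-odds against a fixed token that have rank at most $d$ form a closed set. So the minimum is attained. The function
$$P\mapsto\min_{\mathbf f,\mathbf g}\;-\sum_{s,y}P(s,y)\log p_{\mathbf f,\mathbf g}(y\mid s)$$
is concave and homogeneous on the positive orthant, hence differentiable at almost every probability table. Each minimizer supplies a supergradient $-\log p_{\mathbf f,\mathbf g}$. At a point of differentiability, all minimizers therefore make the same predictions. ∎

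## 4 Linear properties across widths

### 4.1 Prescribing the optimal representations

Fix $J\ge2$ and $n\ge J^2+5J$. Let $X=[n]\times\{-,+\}$ consist of $n$ pairs of contexts or of tokens. Reserve disjoint sets $G_j,H_j\subseteq[n]$ of sizes $j+3$ and $j+1$, for $j\in[J]$. We call these pairs *anchors* and all other pairs *free*.

Let $\theta:[n]\to\mathbb Z$ equal $j$ on $G_j$ and $0$ elsewhere. Let $\eta:[n]\to\mathbb Z$ equal $j$ on $H_j$, take the values $-1$ and $-2$ once each on every $G_j$, and equal $0$ elsewhere. The twelve fixed coordinates are
$$\mathbf c(a)=\big(\theta(a)^\alpha a^\beta\big)_{0\le\alpha,\beta\le2}\in\mathbb R^9,\qquad \mathbf r(a)=\big(1,\eta(a),\eta(a)^2\big)\in\mathbb R^3.$$

**Definition 2 (Template).** Let $\mathbf w_j:[n]\to\mathbb R^j$ be any map such that the vectors $(\mathbf r(a),\mathbf w_j(a))$ span $\mathbb R^{j+3}$. Its *template* is
$$\boldsymbol\phi_j(a,-)=(\mathbf c(a),0,0),\qquad \boldsymbol\phi_j(a,+)=(\mathbf c(a),\mathbf r(a),\mathbf w_j(a)).$$
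Its width is $d_j=j+12$ on the embedding side. On the unembedding side we drop the constant coordinate, so $d_j=j+11$.

No relation is required between the maps $\mathbf w_1,\dots,\mathbf w_J$.

**Theorem 3 (Anything goes).** *Fix a side, templates $\boldsymbol\phi_1,\dots,\boldsymbol\phi_J$, and numbers $\varepsilon\in(0,1)$ and $K\ge1$. There is a data distribution such that:*

1. *its conditionals are generated exactly by a diverse model of width $d_J$ whose representation equals $\boldsymbol\phi_J$ on the free pairs;*
2. *for each $j\in[J]$, every $K$-optimal model of width $d_j$ is diverse, and its feature space is within $\varepsilon$ of the span of the coordinates of $\boldsymbol\phi_j$.*

The data consist of $J$ prediction tasks of decreasing importance. Task $j$ can be solved almost perfectly by each of $\boldsymbol\phi_j,\dots,\boldsymbol\phi_J$, but at width $d_j$ only by representations close to $\boldsymbol\phi_j$. One more dimension then makes it worthwhile to replace $\boldsymbol\phi_j$ by $\boldsymbol\phi_{j+1}$. The proofs for this section are in Appendices A and B.

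### 4.2 Consequences for linear properties

In the next three statements, $J\ge2$, $\varepsilon>0$ and $K\ge1$ are arbitrary, and $I$ is any subset of $[J]$ that contains $J$.

**Corollary 4 (Unrelated representations).** *On either side, there is a data distribution with the following property. For any two $K$-optimal models with distinct widths among $d_1,\dots,d_J$, all but twelve principal angles between their feature spaces have cosine below $\varepsilon$.*

To measure approximate parallelism, we whiten the unembeddings by their covariance over the vocabulary, following Park et al. (2024). The resulting cosines are invariant under invertible linear reparametrizations.

**Corollary 5 (Parallel vectors).** *There is a data distribution, generated by a diverse model of width $d_J$ in which*
$$\mathbf g(\text{easiest})-\mathbf g(\text{easy})=\mathbf g(\text{luckiest})-\mathbf g(\text{lucky})\neq0,$$
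*with the following property. In every $K$-optimal model of width $d_j$, the cosine between these two differences is at least $1-\varepsilon$ if $j\in I$, and at most $-1+\varepsilon$ if $j\notin I$.*

**Corollary 6 (Relational linearity).** *There are a query $q$, a set of subjects $s$ with $s,\ s\frown q\in\mathcal S$, and a data distribution with the following properties. The data are generated by a diverse model of width $d_J$, defined on all sequences, in which $\mathbf f(x\frown q)=\mathbf A\mathbf f(x)$ for every sequence $x$. In every $K$-optimal model of width $d_j$:*

1. *if $j\in I$, then in coordinates with $\sum_{x\in\mathcal S}\mathbf f(x)\mathbf f(x)^\top=\mathbf I$, some linear map predicts $\mathbf f(s\frown q)$ from $\mathbf f(s)$ within $\varepsilon$ on all subjects;*
2. *if $j\notin I$, there is a subspace of dimension at least $j-13$ such that, for each nonzero $\boldsymbol\gamma$ in it, the affine regression of $\boldsymbol\gamma^\top\mathbf f(s\frown q)$ on $\mathbf f(s)$ over the subjects has $R^2\le\varepsilon$.*

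### 4.3 A constant gap in loss

The tolerance $K$ is relative to an excess loss that may be small. A simpler example shows that retaining the data's parallelisms can also cost a constant number of nats.

**Proposition 7.** *There is $c>0$ such that, for all large $n$ and all $\varepsilon>0$, some data distribution on the tokens $(i,j,\pm)$, $i,j\in[n]$, has the following properties.*

1. *It is generated by a model of width $2n$ in which $\mathbf g(i,j,+)-\mathbf g(i,j,-)$ depends only on $j$.*
2. *It satisfies $\mathcal E^*(2)\le\varepsilon$.*
3. *A model of width at most $cn$ has $\mathcal E\ge1/6$ if, for each $j$, these differences are positive multiples of a common vector.*

## 5 The price of nested representations

A $\sim_{EL}$ class contains models with spare dimensions that do not affect their predictions. These dimensions can store the representation of a narrower model, so linear relations across widths can always be bought.

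**Definition 8 (Nested family).** A sequence of models is *nested* if its widths are nondecreasing and each feature space is contained in the next. Let $D_K(d)$ be the width of its first member with $\mathcal E\le K\mathcal E^*(d)$, or $\infty$ if there is none.

On the embedding side, nesting says that each embedding is a linear function of the next, as in Matryoshka representations (Kusupati et al., 2022). Equivalently, every linear probe of a narrow member is also available in the wider ones. The ratio $D_1(d)/d$ is the overhead in width needed to match an unconstrained optimal model. For squared error on the logits, no overhead is needed.

**Theorem 9.** *On either side, the following hold.*

1. *For every data distribution and every probability distribution $\nu$ on widths, some nested family has $\mathbb E_{d\sim\nu}[D_1(d)/d]\le e$.*
2. *For every $\varepsilon>0$ and $K\ge1$, there are a data distribution and a finitely supported $\nu$ such that every nested family has $\mathbb E_{d\sim\nu}[D_K(d)/d]\ge e-\varepsilon$.*

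The upper bound concatenates optimal models of geometrically increasing widths. This is the randomized strategy for *online bidding* (Chrobak et al., 2008). The new part is the lower bound, which says that no way of sharing features between widths improves on concatenation in general.

Theorem 3 does not imply this, because a nested family may use models much wider than their targets, with features unrelated to any template. Appendix C handles arbitrary feature spaces through a direct-sum inequality for dimension.

## 6 Discussion

**Can identifiability explain agreement between models of different sizes?** Proposition 1 supports the all-or-none conclusion for optimal models of one width. Theorem 3 shows that likelihood maximization alone does not extend it across widths, even with unlimited data and perfect optimization. Observed agreement across sizes (Huh et al., 2024) must also rely on properties of the data, the architecture or the training procedure.

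**How extreme are the examples?** The distributions in Theorems 3 and 9 have full support, but their probabilities span many orders of magnitude. We choose these scales by compactness and give no explicit bounds. This is consistent with Nielsen et al. (2026), whose bounds on representational dissimilarity in terms of KL divergence deteriorate as the smallest token probability decreases. We do not claim that natural language behaves like our examples.

## 7 Related work and future directions

**Identifiability.** Linear identifiability for diverse models of equal width is due to Khemakhem et al. (2020) and Roeder et al. (2021). Marconato et al. (2025) remove both restrictions. Nielsen et al. (2025, 2026) study its stability under small changes of the model distribution. Their counterexamples exhibit particular dissimilar models, whereas Theorem 3 controls all optimal models at many widths simultaneously.

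**Low-rank approximation.** Fitting a narrow predictor is a form of exponential-family PCA (Collins et al., 2001), and its rank constraint is the softmax bottleneck (Yang et al., 2018). It is known that optimal *weighted* low-rank approximations need not be nested (Srebro and Jaakkola, 2003). We show how complete this failure can be for the log-likelihood, and what it costs.

**Techniques.** Extreme weights have been used to emulate missing entries in hardness proofs (Gillis and Glineur, 2011). Our masks use the familiar link between softmax supports and faces of polytopes; see, for example, Zucchet et al. (2026). The tasks in Appendix C resemble the "choose" problem of communication complexity (Beimel et al., 2014). The last step of that appendix is a version of the online bidding lower bound of Chrobak et al. (2008).

**Open questions.** If the average in Theorem 9 is replaced by a maximum over $d$, our lower bound remains $e$, while concatenating widths $1,2,4,\dots$ gives $4$. We leave this gap open. It would also be useful to know the price of nesting when $\mathcal E^*(d)$ follows a power law.

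# Appendices

## A From linear constraints to data distributions

Let $X$ be finite. The set of all subspaces of $\mathbb R^X$ is compact, and dimension is locally constant on it. Put
$$\psi(z)=e^z-1-z,\qquad \Psi(u,v)=\sum_{x\in X}e^{u(x)}\psi\big(v(x)-u(x)\big).$$
The function $\psi$ is nonnegative, vanishes only at $0$, and tends to infinity in both directions.

A *test* is a triple $(\omega,u,u')$ with $\omega>0$ and $u,u'\in\mathbb R^X$. A finite list of tests has lower and upper costs
$$\Phi^-(V)=\sum\omega\min_{v-v'\in V}\big[\Psi(u,v)+\Psi(u',v')\big],$$
$$\Phi^+(V)=\sum\omega\min_{v,v'\in V}\big[\Psi(u,v)+\Psi(u',v')\big].$$
Since $\Psi(u,\cdot)$ has compact sublevel sets, the minima exist and $\Phi^-$ is lower semicontinuous in $V$.

Each test supplies two *rows*, $(\omega,u)$ and $(\omega,u')$. Index all rows by $r$ and define
$$P(x,r)=\omega_re^{u_r(x)}/Z,$$
where $Z$ normalizes the table. The rows serve as tokens on the embedding side and as contexts on the unembedding side.

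**Lemma 10.** *For this data distribution, on either side:*

1. *every model with feature space $V$ has $Z\mathcal E\ge\Phi^-(V)$;*
2. *if $U$ contains the constants, some model with feature space $U$ has $Z\mathcal E\le\Phi^+(U)$. Its width is $\dim U$ on the embedding side and $\dim U-1$ on the unembedding side.*

*Proof.* (1) Let $\xi_r(x)$ be the logarithm of the ratio of the model's conditional probability to the data's conditional probability at the entry $(x,r)$. Both conditionals sum to one, so $\mathcal E=\sum P(x,r)\psi(\xi_r(x))$. With $v_r=u_r+\xi_r$, this reads $Z\mathcal E=\sum_r\omega_r\Psi(u_r,v_r)$.

On the unembedding side, $v_r$ is a logit vector plus a constant, so it lies in $V$. On the embedding side,
$$v_r(x)=\mathbf f(x)^\top\mathbf g(r)-\log\omega_r+c(x)$$
for a function $c$ independent of $r$. In both cases, $v_r-v_{r'}\in V$ for the two rows of each test.

(2) Take minimizers $v_r\in U$ in $\Phi^+(U)$ and use the logits $v_r(x)+\log\omega_r$. They can be expressed in any basis of $U$. On the unembedding side, the constant basis vector can be dropped. The model's conditionals are those of the positive table $\tilde P(x,r)=\omega_re^{v_r(x)}/Z$. The chain rule gives
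$$\frac{\Phi^+(U)}Z=\mathcal E+\sum_{s\in\mathcal S}P(s)\,\psi\Big(\log\frac{\tilde P(s)}{P(s)}\Big)\ge\mathcal E.\qquad∎$$

Now fix subspaces $U_1,\dots,U_J$ containing the constants. Call a set $\mathcal O$ of subspaces *enforceable at level $j$* if, for every $B>0$, there is a list of tests with all $u,u'\in U_J$ such that
$$\Phi^+(U_i)\le1\quad(i\ge j),\qquad \Phi^-(V)>B\quad(V\notin\mathcal O).$$
By rescaling the weights, the bound $1$ may be replaced by any constant independent of $B$.

**Lemma 11.** *Suppose that $\mathcal O_j$ is enforceable at level $j$ for each $j$. Let $d_j$ be at least the width assigned to $U_j$ in Lemma 10, and let $K\ge1$. There is a data distribution, fitted exactly with feature space $U_J$, such that every model of any width with $\mathcal E\le K\mathcal E^*(d_j)$ has its feature space in $\mathcal O_j$.*

*Proof.* Choose lists with costs $\Phi_j^\pm$ in the order $j=J,\dots,1$, using
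$$B_j=K\Big(J+\sum_{l>j}\Phi_l^+(U_j)\Big).$$
Take the data distribution of the combined list. Each list of level $l\le j$ has upper cost at most $1$ at $U_j$, so Lemma 10 gives $ZK\mathcal E^*(d_j)\le B_j$. A model as in the statement therefore has $\Phi_j^-(V)\le Z\mathcal E\le B_j$, which forces $V\in\mathcal O_j$. Finally, $\Phi^+(U_J)=0$ because all rows lie in $U_J$. ∎

A *mask* for $T\subseteq X$ is a function $\mu\in\bigcap_iU_i$ that is zero on $T$ and at least $1$ elsewhere.

**Lemma 12.** *Let $\mu$ be a mask for $T$, and let $h\in U_J$ satisfy $h|_T\in U_i|_T$ for all $i\ge j$. Consider the masked test $(e^R,\ h-R\mu,\ -R\mu)$, where $R\ge0$.*

1. *Its upper cost at each $U_i$, $i\ge j$, is bounded independently of $R$.*
2. *If $R_k\to\infty$ and its lower costs at subspaces $V_k$ are bounded, there are $z_k\in V_k$ with $z_k|_T\to h|_T$. If $\mu$ takes only the values $0$ and $1$, the $z_k$ can be chosen bounded.*

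*Proof.* (1) Choose $h_i\in U_i$ agreeing with $h$ on $T$, and take $v=h_i-R\mu$ and $v'=-R\mu$. Only points outside $T$ contribute. There $e^{R-R\mu}\le1$, so the cost is at most $\Psi(h,h_i)$.

(2) For minimizers $v,v'$, take $z_k=v-v'=h+(v-u)-(v'-u')$. On $T$, the coefficients of $\psi$ in the cost tend to infinity, so both errors tend to zero. Where $\mu=1$, these coefficients are positive and independent of $k$, so both errors are bounded. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 3

**Proof sketch.** We find sets $T$ on which every wider template can imitate template $j$. These restrictions together determine template $j$. A model of width $d_j$ that reproduces all of them has no dimension left for anything else.

For $v\in\mathbb R^X$, write $v^-(a)=v(a,-)$ and $\Delta v(a)=v(a,+)-v(a,-)$. Let $C$, $Q$ and $W_j$ be the subspaces of $\mathbb R^n$ spanned by the coordinates of $\mathbf c$, $\mathbf r$ and $\mathbf w_j$. We have $\dim Q=3$. Also $\dim C=9$, because $\theta$ takes each of the values $0,1,2$ at least three times. Put $N_j=Q+W_j$ and
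$$U_j=\{v:v^-\in C,\ \Delta v\in N_j\},\qquad M=\{v:v^-\in C,\ \Delta v\in Q\}.$$
Then $U_j$ is the span of the coordinates of $\boldsymbol\phi_j$. It has dimension $j+12$ and contains $M$, which contains the constants.

**Step 1: Perturbing the anchors.** After an arbitrarily small change of the maps $\mathbf w_i$ on the anchors, we may assume:

- **(G1)** restriction from $N_j$ to $\mathbb R^{G_j}$ is bijective;
- **(G2)** restriction from $N_i$ to $\mathbb R^{G_j\cup\{a\}}$ is onto for $i>j$ and $a\notin G_j$;
- **(G3)** restriction from $\mathrm{span}(1)+W_i$ to $\mathbb R^{H_j}$ is onto for $i\ge j$, and hence bijective for $i=j$.

Each condition holds wherever a suitable minor, a polynomial in the anchor values, is nonzero. It therefore suffices to satisfy each condition separately.

For (G1), put $\mathbf w_j=0$ on three elements of $G_j$ with distinct values of $\eta$, and use the basis vectors $\mathbf e_1,\dots,\mathbf e_j$ on the others. For (G2), choose a linear map $\mathbf L$ with $\mathbf w_i(a)-\mathbf L\mathbf r(a)=\mathbf e_{j+1}$, and make the same assignment for $\mathbf w_i-\mathbf L\mathbf r$ on $G_j$. For (G3), use $0,\mathbf e_1,\dots,\mathbf e_j$ on $H_j$.

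Choose the perturbation so that each $U_j$ moves by less than $\varepsilon/2$, and keep the same notation.

**Step 2: Restrictions that determine $U_j$.** At level $j$, use the sets
$$T_a=(G_j\cup\{a\})\times\{-,+\}\quad(a\notin G_j),$$
$$T_*=([n]\times\{-\})\cup(H_j\times\{+\}).$$
They have masks in $M$. For $T_a$, take $\mu(a',\pm)=(\theta(a')-j)^2(a'-a)^2$. For $T_*$, take $\mu^-=0$ and $\Delta\mu=(\eta-j)^2$. These sets have three further properties.

**(a)** *For $i\ge j$ and each $T$, we have $U_j|_T\subseteq U_i|_T$.* In the coordinates $(v^-,\Delta v)$,
$$U_i|_{T_a}=C|_{G_j\cup\{a\}}\times N_i|_{G_j\cup\{a\}},\qquad U_i|_{T_*}=C\times N_i|_{H_j}.$$
The claim follows from (G2) and (G3).

**(b)** *If $v\in U_j$ vanishes on one of the sets $T$, then $v\in M$.* For $T_a$, (G1) gives $\Delta v=0$. For $T_*$, the $Q$-component of $\Delta v$ is constant on $H_j$, so its $W_j$-component vanishes by (G3).

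**(c)** *If $v|_T\in U_j|_T$ for all these sets $T$, then $v\in U_j$.* The set $T_*$ gives $v^-\in C$. By (G1), a unique $z\in N_j$ agrees with $\Delta v$ on $G_j$. Each $T_a$ then gives $\Delta v(a)=z(a)$.

**Step 3: Enforcing $U_j$ among spaces that contain $M$.** Let $\mathcal C$ be the compact set of subspaces of dimension at most $\dim U_j$ and at distance at least $\varepsilon/2$ from $U_j$. For each $T$, extend the vectors of a basis of $U_j|_T$ to elements $h\in U_J$, and include their masked tests. By (a) and Lemma 12, the upper costs at $U_j,\dots,U_J$ are bounded independently of $R$.

Given $B$, we claim that for some $R$ the lower cost exceeds $B$ at every $V\in\mathcal C$ containing $M$. Otherwise there are $R_k\to\infty$ and $V_k\to V\in\mathcal C$, with $V_k\in\mathcal C$, $M\subseteq V_k$, and lower costs at most $B$.

By (b), $V_k$ contains the kernel of the restriction $U_j\to U_j|_T$. Hence
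$$\dim V_k|_T\le\dim V_k-\big(\dim U_j-\dim U_j|_T\big)\le\dim U_j|_T.$$
By Lemma 12, $V_k|_T$ contains vectors converging to a basis of $U_j|_T$. Thus both inequalities are equalities for large $k$, and $V_k|_T\to U_j|_T$. It follows that $\dim V=\dim U_j$ and $V|_T\subseteq U_j|_T$ for every $T$. By (c), $V=U_j$, which contradicts $V\in\mathcal C$.

**Step 4: Enforcing $M$.** Fix this $R$, and add the tests $(\omega,h,0)$ for $h$ in a basis of $M$. They have zero upper cost at every $U_i$.

For large $\omega$, the total lower cost exceeds $B$ on all of $\mathcal C$. Otherwise, take $\omega_k\to\infty$ and counterexamples $V_k\to V\in\mathcal C$. The new tests force $M\subseteq V$. By lower semicontinuity, the masked tests cost at most $B$ at $V$, contradicting Step 3.

**Step 5: Conclusion.** The complement of $\mathcal C$ is thus enforceable at level $j$. By Lemma 11, every model of width at most $d_j$ with $\mathcal E\le K\mathcal E^*(d_j)$ has its feature space within $\varepsilon/2$ of $U_j$. In particular, its width is exactly $d_j$. A model that is not diverse has the same predictions as a narrower model, so all $K$-optimal models are diverse. This proves (2).

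The exact model in Lemma 11 can use the perturbed $\boldsymbol\phi_J$ as its representation. Only anchors were perturbed, which proves (1). ∎

### B.2 Proofs of Corollaries 4–6

In each case we specify templates and apply Theorem 3 with a sufficiently small tolerance.

**Corollary 4.** For large $n$, choose the $W_j$ orthogonal to each other and to $C+Q$. Then $\mathbf P_{U_i}\mathbf P_{U_j}=\mathbf P_M$ for $i\ne j$, and this matrix has rank twelve. The cosines of the principal angles are singular values of the product of the projectors, so they vary continuously. ∎

**Corollary 5.** Use the unembedding side with $n_0$ free pairs, of which pairs $1$ and $2$ are the designated words. For $j\in I$, let the coordinates of $\mathbf w_j$ be the indicators of $j$ elements of $H_j$. For $j\notin I$, replace one of them by $\mathbb 1_{\{1\}}-\mathbb 1_{\{2\}}$.

Up to a common scale and an isometry, the whitened difference of pair $a$ is $\mathbf x_a=\mathbf P_{U_j}(\mathbf e_{(a,+)}-\mathbf e_{(a,-)})$. For $j\in I$, we have $\mathbf x_1=\mathbf x_2\ne0$.

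For $j\notin I$, the space $U_j$ contains $\mathbf e_{(1,+)}-\mathbf e_{(2,+)}$, so $\|\mathbf x_1-\mathbf x_2\|\ge\sqrt2$. For any $v\in U_j$, the difference $\Delta v$ takes a common value $z$ on the other free pairs, and $\Delta v(1)+\Delta v(2)=2z$. Since $\|v\|^2\ge(n_0-2)z^2/2$, we get $\|\mathbf x_1+\mathbf x_2\|^2\le8/(n_0-2)$. The cosine therefore tends to $-1$ as $n_0\to\infty$. For fixed $n_0$, it is continuous in the feature space near $U_j$. ∎

**Corollary 6.** Use the embedding side with free pairs $1,\dots,4J$. For $a\in[2J]$, name $(a,+)$ as the subject $s_a$, and name $(a+2J,+)$ as $s_a\frown q$. Here $q$ is a single token, and no other context ends in $q$.

Put $\mathbf w_j=0$ on the anchors. Let the coordinates of $a\mapsto\mathbf w_j(a)$ be orthonormal in $\mathbb R^{2J}$. For $j\in I$, put $\mathbf w_j(a+2J)=\mathbf w_j(a)$. For $j\notin I$, let the coordinates of $a\mapsto\mathbf w_j(a+2J)$ be $j$ further orthonormal vectors, orthogonal to the first $j$.

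On free pairs, $\mathbf r$ is constant and the nonzero coordinates of $\mathbf c$ are $1,a,a^2$. Thus for $j\in I$ there is a matrix $\mathbf A$ with $\boldsymbol\phi_j(s_a\frown q)=\mathbf A\boldsymbol\phi_j(s_a)$, and (1) follows by continuity. The exact model extends to all sequences: use zero on unused sequences that do not end in $q$, and apply the recursion $\mathbf f(x\frown q)=\mathbf A\mathbf f(x)$.

For $j\notin I$, choose coordinates in which $\mathbf f$ is close to $\boldsymbol\phi_j$. The affine functions of $\mathbf f(s_a)$ form a space $E\subseteq\mathbb R^{2J}$ of dimension at most $j+13$. Decompose it orthogonally as $E_1\oplus E_2$, where $E_1$ is spanned by the last $j$ coordinates. Then $\dim E_2\le13$.

The last $j$ coordinates of $\mathbf f(s_a\frown q)$ span a $j$-dimensional space $E'$ that is almost orthogonal to $E_1$. Hence $E'\cap E_2^\perp$ has dimension at least $j-13$ and is almost orthogonal to $E$. This proves (2). ∎

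### B.3 Proof of Proposition 7

We use the counting argument of Alon et al. (1985). By a form of Warren's theorem (see Alon, 1995), $m$ polynomials of degree at most $k$ in $\ell\le m$ variables have at most $(8ekm/\ell)^\ell$ sign patterns, zeros included.

For $d\le n/2$, the $n\times n$ matrices of rank at most $d$ therefore have at most $(8en/d)^{2nd}$ sign patterns. A uniform random sign matrix agrees with a given pattern on more than three quarters of its entries with probability at most $e^{-n^2/8}$. For small $c$, some $\mathbf H\in\{\pm1\}^{n\times n}$ thus disagrees in sign with every matrix of rank at most $cn$ on at least a quarter of its entries.

Take $n$ equally likely contexts, with $\mathbf f(i)=R(\mathbf e_i,\mathbf H_{i\cdot})$ and $\mathbf g(i',j,\pm)=(\mathbf e_{i'},\pm\mathbf e_j)$. This gives (1). As $R\to\infty$, the distribution at context $i$ tends to the uniform distribution on $\{(i,j,H_{ij}):j\in[n]\}$.

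For (2), give these tokens a common unembedding $\mathbf z_i$, where the $\mathbf z_i$ are distinct unit vectors in $\mathbb R^2$. Give all other tokens the unembedding $0$, and put $\mathbf f(i)=R'\mathbf z_i$. The loss is at most $\varepsilon$ if first $R'$ and then $R$ are large.

For (3), the log-odds of $(i,j,+)$ against $(i,j,-)$ at context $i$ have the sign of $\mathbf f(i)^\top\boldsymbol\gamma_j$ for some vectors $\boldsymbol\gamma_j$. At least a quarter of these signs differ from $H_{ij}$. By the chain rule for KL divergence, each error contributes at least $(1-o(1))\,n^{-2}\log2$ as $R\to\infty$. Finally, $(\log2)/4>1/6$. ∎

## C Proof of Theorem 9

### C.1 The upper bound

Let $\xi$ be uniform on $[0,1)$. For $k\ge0$, let $(\mathbf f_k^*,\mathbf g_k^*)$ be optimal at width $\lfloor e^{k+\xi}\rfloor$. On the embedding side, put
$$\mathbf f_k=(\mathbf f_0^*,\dots,\mathbf f_k^*),\qquad \mathbf g_k=(0,\dots,0,\mathbf g_k^*).$$
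On the unembedding side, exchange the roles of $\mathbf f$ and $\mathbf g$. The family is nested. Its $k$-th member has the predictions of $(\mathbf f_k^*,\mathbf g_k^*)$ and width at most $e^{k+\xi}\,e/(e-1)$.

For the first $k$ with $e^{k+\xi}\ge d$, the number $k+\xi-\log d$ is uniform on $[0,1)$. So $\mathbb E\,e^{k+\xi}=(e-1)d$, and $\mathbb E\,D_1(d)\le ed$. Averaging over $\nu$ and choosing a suitable $\xi$ proves (1).

### C.2 The lower bound

**Proof sketch.** We build almost independent spaces $U_1,\dots,U_J$ such that task $j$ can be solved by any $U_i$ with $i\ge j$. To an arbitrary space $V$ we assign *shares* $s_i(V)\in[0,1]$, which increase with $V$. We show that $V$ pays for all its shares additively in dimension, and that solving task $j$ requires $\sum_{i\ge j}s_i(V)$ to be almost one or more. The shares of a nested family then form a fractional bidding strategy.

**Step 1: The construction.** Fix $\kappa\in(0,1)$ and integers $J>L\ge1$. Let $b$ be large, and put
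$$b_i=\lceil be^{\kappa i}\rceil,\qquad \ell=\lfloor b^{2/3}\rfloor,\qquad \Lambda=\prod_{i=1}^J[b_i],\qquad t=|\Lambda|.$$
Let $X=\Lambda\times[t]$. We identify $\lambda\in\Lambda$ with the *cell* $\{\lambda\}\times[t]$, and subsets of $\Lambda$ with unions of cells.

Let $U_i$ be spanned by the functions of $(\lambda,\tau)$ that depend only on $\lambda$ and those that depend only on $(\lambda_i,\tau)$. Its dimension is at most $d_i:=t(b_i+1)$. Let $\nu$ be uniform on $d_1,\dots,d_J$.

Say that $V$ *solves task $j$* if, for every $(\lambda,\tau)$, some $v\in V$ equals the indicator of $\tau$ on the cell $\lambda$ and vanishes on
$$\{\lambda':\lambda'_i\ne\lambda_i\text{ for all }i\ge j\}.$$

We claim that every open set $\mathcal O$ containing all spaces that solve task $j$ is enforceable at level $j$. For each $(\lambda,\tau)$, let $T$ consist of $\lambda$ and the cells just displayed. The indicator of $X\setminus T$ is a mask. For $i\ge j$, the functions
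$$h_i(\lambda',\tau')=\mathbb 1[\lambda'_i=\lambda_i,\ \tau'=\tau]\in U_i$$
all take the required values on $T$. Include the masked test with $h=h_J$. By Lemma 12, the upper costs are bounded.

Suppose that the lower costs stayed bounded along $R_k\to\infty$ and $V_k\notin\mathcal O$. The vectors $z_k$ of Lemma 12 are bounded, so a subsequential limit of the $V_k$ would solve task $j$. It would also lie outside the open set $\mathcal O$, a contradiction. This proves the claim.

**Step 2: Shares.** For a cell $\lambda$ and a set of cells $O$, let $\sigma_V(\lambda\mid O)$ be $1/t$ times the largest dimension of a subspace $E\subseteq V$ such that
$$\|v|_O\|<\frac{\|v|_\lambda\|}{|\Lambda|}\qquad\text{for all nonzero }v\in E.\tag{1}$$
This number lies in $[0,1]$ and is nondecreasing in $V$. It is lower semicontinuous in $V$, because projecting $E$ onto a nearby space preserves the strict inequality on its unit sphere.

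Draw a random box $\Pi=\prod_i\Pi_i$ as follows. Independently for each $i$, choose $m_i$ uniformly from $\{b_i-\ell+1,\dots,b_i\}$, and then a uniform subset $\Pi_i\subseteq[b_i]$ of size $m_i$. Choose $\lambda$ uniformly from $\Pi$. For $I\subseteq[J]$, define
$$O_I=\{\lambda'\in\Pi:\lambda'_i\ne\lambda_i\text{ for all }i\in I\}.$$
The shares of $V$ are $s_i(V)=\mathbb E\,\sigma_V(\lambda\mid O_{\{i\}})$.

**Step 3: Shares are paid for additively.** We claim that
$$\frac{\dim V}{t}\ge\sum_i(b_i-\ell)\,s_i(V).\tag{2}$$

Fix $\Pi$ and $z\in\Pi$. For $u\in\Pi_i\setminus\{z_i\}$, let $z^{i,u}$ be $z$ with its $i$-th coordinate replaced by $u$. Choose a largest subspace $E_{i,u}$ satisfying (1) for the cell $z^{i,u}$ and the set $\{\lambda'\in\Pi:\lambda'_i\ne u\}$. This set contains all the other cells $z^{i',u'}$.

The sum of the $E_{i,u}$ is direct. Indeed, suppose that $\sum v_{i,u}=0$ nontrivially, and choose the summand with the largest norm on its own cell. By (1), each of the fewer than $|\Lambda|$ other summands has less than $1/|\Lambda|$ of that norm on this cell. They cannot cancel it.

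Thus $\dim V\ge\sum\dim E_{i,u}$. If $z$ and then $u$ are uniform, $z^{i,u}$ is uniform in $\Pi$. Averaging and using $m_i-1\ge b_i-\ell$ gives (2).

**Step 4: Solving a task requires a full share.** Put $\rho_0=\dim V/t$. We claim that if $V$ solves task $j$, then
$$\sum_{i\ge j}s_i(V)\ge1-\frac{2J^2\rho_0}{\ell^2}.\tag{3}$$

The function $\rho(O)=\dim(V|_O)/t$ is monotone and submodular, with values in $[0,\rho_0]$. Write $\rho(\lambda\mid O)=\rho(O\cup\{\lambda\})-\rho(O)$. This is the normalized dimension of the restrictions to $\lambda$ of those $v\in V$ that vanish on $O$. Hence $\rho(\lambda\mid O)\le\sigma_V(\lambda\mid O)$, and solving task $j$ gives $\rho(\lambda\mid O_{\{j,\dots,J\}})=1$.

Take a nonempty $I$ and $i\notin I$. Put $A=O_I$ and $A'=O_{\{i\}}$, so that $A\cap A'=O_{I\cup\{i\}}$. Submodularity for $A\cup\{\lambda\}$ and $A'\cup\{\lambda\}$, followed by monotonicity, gives
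$$\rho(\lambda\mid A\cap A')\le\rho(\lambda\mid A)+\rho(\lambda\mid A')+\delta_1+\delta_2,\tag{4}$$
where
$$\delta_1=\rho(A)+\rho(A')-\rho(A\cap A')-\rho(\Pi),\qquad \delta_2=\rho(\Pi)-\rho(A\cup A').$$

Let $\bar\rho(\mathbf m)$ be the mean of $\rho$ over boxes with side lengths $\mathbf m$. Put $G(\mathbf m)=\bar\rho(\mathbf m)-\bar\rho(\mathbf m-\mathbf 1_I)\ge0$. This is a sum of $|I|$ differences, each in a single coordinate of $I$. Averaging such a difference over its own coordinate telescopes to at most $\rho_0/\ell$. So, for any fixed value of the $i$-th side length,
$$\mathbb E\,G\le J\rho_0/\ell.\tag{5}$$

Given $\mathbf m$, each $O_{I'}$ is a uniform box with side lengths $\mathbf m-\mathbf 1_{I'}$. Therefore $\mathbb E\,\delta_1=\mathbb E[G(\mathbf m-\mathbf e_i)-G(\mathbf m)]$. Telescoping in $m_i$ and applying (5) gives $\mathbb E\,\delta_1\le J\rho_0/\ell^2$.

Next, $t\delta_2$ is the dimension of the subspace of $V|_\Pi$ supported on $(\Pi\setminus A)\cap\{\lambda':\lambda'_i=\lambda_i\}$. Fix $\Pi$ and the coordinates of $\lambda$ in $I$, and let $\lambda_i$ vary. The resulting $m_i$ subspaces have disjoint supports. They all lie in the subspace supported on $\Pi\setminus A$, which has dimension $t(\rho(\Pi)-\rho(A))$. For large $b$ we have $m_i\ge\ell$, so (5) gives
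$$\mathbb E\,\delta_2\le\mathbb E[G(\mathbf m)/m_i]\le J\rho_0/\ell^2.$$

Take expectations in (4) and apply it successively, starting from $I=\{j\}$ and adding $j+1,\dots,J$. This proves (3).

**Step 5: The data distribution.** Define
$$\mathcal O_j=\Big\{V:\ \dim V>3Jd_J+1\ \text{ or }\ \sum_{i\ge j}s_i(V)>1-\kappa\Big\}.$$
This set is open by lower semicontinuity. If $\dim V\le3Jd_J+1$, then $\rho_0=O(b)$, and the error in (3) is $O(b^{-1/3})$. For large $b$, the set $\mathcal O_j$ therefore contains every space that solves task $j$. By Step 1 it is enforceable. Take the data distribution given by Lemma 11.

Consider any nested family. If some $D_K(d_j)$ exceeds $3Jd_J$, its average overhead exceeds $3$ and we are done. Otherwise, let $V_j$ be the feature space of its first member with $\mathcal E\le K\mathcal E^*(d_j)$. Since $\mathcal E^*$ is nonincreasing, $V_1\subseteq\dots\subseteq V_J$.

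Thus $s_{ji}:=s_i(V_j)$ is nondecreasing in $j$, and $\sum_{i\ge j}s_{ji}>1-\kappa$ because $V_j\in\mathcal O_j$. From $D_K(d_j)\ge\dim V_j-1$ and (2), we obtain
$$\frac{D_K(d_j)}{d_j}\ge\sum_ie^{\kappa(i-j)}s_{ji}-o(1),\tag{6}$$
where $o(1)\to0$ as $b\to\infty$, uniformly over nested families.

**Step 6: The bidding inequality.** Put $s_{0i}=0$ and $y_{li}=s_{li}-s_{l-1,i}\ge0$. The increment $y_{li}$ contributes to the constraint for task $j$ only if $l\le j\le i$. Summing these constraints over $j\le J-L$ gives
$$\sum_{l\le J-L}\ \sum_{i\ge l}(i-l+1)\,y_{li}\ge(J-L)(1-\kappa).\tag{7}$$

For $l\le J-L$ and $i\ge l$, the coefficient of $y_{li}$ in $\sum_{j,i}e^{\kappa(i-j)}s_{ji}$ is
$$e^{\kappa(i-l)}\sum_{j=l}^Je^{-\kappa(j-l)}\ \ge\ e^{\kappa(i-l)}\,\frac{1-e^{-\kappa L}}{\kappa}\ \ge\ e^{1-\kappa}\big(1-e^{-\kappa L}\big)(i-l+1).$$
Here we used $1-e^{-\kappa}\le\kappa$, and then $e^x\ge ex$ at $x=\kappa(i-l+1)$. All other coefficients are nonnegative. Combining this with (6) and (7) yields
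$$\mathbb E_{d\sim\nu}\frac{D_K(d)}d\ \ge\ e^{1-\kappa}\big(1-e^{-\kappa L}\big)\Big(1-\frac LJ\Big)(1-\kappa)-o(1).$$

Choose $\kappa$ small, and then $L$, $J$ and $b$ large in that order. The right-hand side exceeds $e-\varepsilon$, which proves the second part of Theorem 9. ∎
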